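# Width-Independent Rates for Distributed Estimation in Randomized One-hidden-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the bias of a distributed estimator can vanish when the rate may not deteriorate with the number of hidden units. We consider cosine features, agents that each see some inputs the others never see, and a parameter in the leading eigenspaces of the pooled covariance. A centralized learner has geometrically decaying bias at every width. We prove that the consensus+innovation update achieves only polynomial decay, with exact exponent $1/2$, and that gradient tracking and EXTRA have exact exponent $3/2$. We then consider all protocols, linear or not, whose communication preserves the network average and whose first round is not an exact average. For regular $\psi$, a bias of order $e^{-\eta\psi(t)}$ is attainable if and only if $\int_1^\infty\psi(t)t^{-3/2}dt<\infty$. Every attainable rate is reached by adding memory to the consensus term, with no extra communication.

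## I. Introduction

A one-hidden-layer neural network with a random hidden layer turns nonlinear regression into linear estimation [2]. The model is expressive when its width $M$ is large, but its covariance matrix is then badly conditioned. With normalized features, the smallest eigenvalue is at most $2/M$. A single learner is largely unaffected, because in the mean gradient descent treats each eigendirection separately. A target in the leading directions is learned geometrically, however many weak directions exist.

Wang and Shahrampour [1] studied this model over a multi-agent network in which no agent can identify the parameter alone. They showed that a consensus+innovation update [3] is asymptotically unbiased, with a geometric rate governed by a smallest eigenvalue. The linear rates of EXTRA and gradient tracking [4], [5] and the complexity theory for strongly convex problems [6]–[8] also depend on a condition number, which diverges with $M$. In the nonparametric setting, polynomial rates are known for identically distributed agents [9] and for federated methods with a server [10], and consistency is known for heterogeneous agents [11]. To our knowledge, the following question has not been considered. *If a centralized learner finds a parameter geometrically at every width, how fast can the network find it?*

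We show that a geometric rate is impossible for a broad class of protocols, and we identify the attainable rates exactly. The obstruction is analyticity. In the wide limit, the sum of the innovations determines the error of every individual agent. Fast convergence then forces the time moments of the disagreement to vanish, and sufficiently fast convergence forces the disagreement itself to vanish. Our contributions are the exact exponent of every linear protocol with geometrically fading memory (Theorem 1), a barrier for general protocols (Theorem 2), and an update that meets the barrier (Theorem 3).

Several ingredients are classical. Theorem 1 is a saturation result in the sense of regularization theory [12], and its exponent is set by the order of a consensus estimator, a notion used in [13]. The integral test is the quasi-analyticity condition for power series at a boundary point, which goes back to Carleman and Carleson [14]. Our design uses the function-theoretic approach to gain margins [15], applied to consensus with memory in [16].

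## II. Problem Statement

**Notation:**

| Symbol | Meaning |
|---|---|
| $X=(X_1,\dots,X_n)$ | stacked vector with one block per agent |
| $\lVert X\rVert^2$ | $\frac1n\sum_i\lVert X_i\rVert^2$ |
| $J$ | averaging matrix $\frac1n\mathbb 1\mathbb 1^\top$ |
| $\bar X,\ X^\perp$ | $JX$ and $X-JX$ |
| $\zeta$ | $1-z$, where $z$ is a complex variable |
| $C,\ \eta$ | positive constants independent of $M$ and $t$ |

Matrices of size $n\times n$ act blockwise. A single vector is identified with the stack of $n$ copies of it.

### A. The Randomized Hidden Layer

For $x\in\mathbb R^d$, let
$$\phi(x)=\sqrt{2/M}\,\big[\cos(\nu_l^\top x+b_l)\big]_{l=1}^M,$$
where $\nu_l\sim\mathcal N(0,I_d)$ and $b_l\sim\mathcal U(0,2\pi)$, $l\ge1$, are independent. By the strong law of large numbers, almost surely $\phi$ is Lipschitz uniformly in $M$ and
$$\phi(x)^\top\phi(x')\to k(x,x')\triangleq e^{-\|x-x'\|^2/2}$$
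locally uniformly. We fix any such realization. Expectations are over the data and any randomness of the protocol.

### B. Local Measurements

There are $n\ge2$ agents. At time $t\ge0$, agent $i$ receives $c$ inputs and the outputs $y_{i,t}=H_{i,t}\theta+v_{i,t}$. The rows of $H_{i,t}$ are the feature vectors of the inputs.

**Assumption 1.** The inputs of agent $i$ have law $\mu_i^M$, which converges weakly to a probability measure $\mu_i$ as $M\to\infty$. The noise entries have mean zero and variance $\sigma^2$. All inputs and noise entries are independent.

One may take $\mu_i^M=\mu_i$. One may also let each agent resample from $M-1$ stored draws from $\mu_i$, which makes $\theta$ locally unobservable in the sense of [1].

**Assumption 2 (private regions).** For each $i$ there is an open cube $U_i$ on which $\mu_i$ dominates a positive multiple of Lebesgue measure, and $\mu_j(U_i)=0$ for $j\ne i$.

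The cubes may carry arbitrarily little mass, and the laws are arbitrary elsewhere. Only our lower bounds use this assumption.

Define $G_i=\int\phi\phi^\top d\mu_i^M$, $G=\operatorname{diag}[G_1,\dots,G_n]$ and $\bar G=\frac1n\sum_iG_i$, so that $0\preceq G_i\preceq2I$. Agent $i$ holds an estimate $\hat\theta_{i,t}$, with $\hat\theta_{i,0}=0$. We require it to be integrable and independent of the data from time $t$ onward. The error and the innovation are
$$e_{i,t}=\hat\theta_{i,t}-\theta,\qquad g_{i,t}=c^{-1}H_{i,t}^\top(y_{i,t}-H_{i,t}\hat\theta_{i,t}).$$
Hence $\mathbb E[g_t]=-G\,\mathbb E[e_t]$.

### C. Network Model and Distributed Updates

The weight matrix $P$ of the network is symmetric, doubly stochastic and irreducible, with positive diagonal. The nonzero eigenvalues of $L\triangleq(I-P)/2$ lie in $[\gamma,1]$ for some $\gamma>0$. Up to normalization, the update of [1] is
$$\hat\theta_{t+1}=P\hat\theta_t+\alpha g_t.\tag{1}$$
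We keep $P$ and $\alpha$ fixed as $M$ grows, and we study two classes that contain (1).

A **filter protocol** has the form
$$\hat\theta_t=\alpha\sum_{\tau<t}(J+K_{t-\tau})g_\tau,\tag{2}$$
where the $K_t$ are fixed $n\times n$ matrices with zero row and column sums. Thus $K_t$ measures how unevenly an innovation of age $t$ is shared. We write $K(z)=\sum_{t\ge1}K_tz^t$ and $\|K\|_\infty=\sup_{|z|<1}\|K(z)\|$.

A protocol is **conservative** if
$$J\hat\theta_{t+1}=J\hat\theta_t+\sum_{\tau\le t}\beta_{t-\tau}\,\bar g_\tau\tag{3}$$
for a fixed, geometrically decaying scalar sequence with $\sum_t\beta_t\ne0$. The choice $\beta=(\alpha,0,0,\dots)$ says that communication does not change the network average. Other choices allow momentum and delay.

Condition (3) places no restriction on how the average is split among the agents. The split may be nonlinear, time-varying, and dependent on $M$ and on the input laws. With a constant step size, the class includes all filter protocols, local updates with periodic averaging, and doubly stochastic mixing over changing graphs.

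### D. Width-Independent Bias

Let $\bar\mu=\frac1n\sum_i\mu_i$ and fix $0<\lambda_0<\iint k\,d\bar\mu\,d\bar\mu$. Let $\Theta_M$ be the set of unit vectors in the span of the eigenvectors of $\bar G$ with eigenvalues at least $\lambda_0$. This set is nonempty for large $M$. Indeed, $\bar G$ dominates the outer product of the pooled mean feature vector, whose squared norm tends to $\iint k\,d\bar\mu\,d\bar\mu$.

For $\alpha\le1/2$, the centralized update has mean error $-(I-\alpha\bar G)^t\theta$, whose norm is at most $(1-\alpha\lambda_0)^t$ on $\Theta_M$. Its distributed counterpart is
$$r(t)\triangleq\limsup_{M\to\infty}\ \sup_{\theta\in\Theta_M}\|\mathbb E[e_t]\|.$$

## III. Main Theoretical Results

We first treat the usual linear protocols. We then give the barrier and the update that meets it, and finally bound the effect of noise. All proofs are in the Appendix.

### A. First Moment of Filter Protocols

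**Theorem 1.** *Given Assumptions 1–2, consider a filter protocol whose matrices $K_t$ decay geometrically and are not all zero. Let $m\ge0$ be the order of vanishing of $K(z)$ at $z=1$, and let $0<\alpha\le\min\{1/4,(70\|K\|_\infty)^{-1}\}$. Then*
$$\|\mathbb E[e_t]\|\le Ct^{-m-1/2}\qquad\text{for all }M,\ t\ge1,\ \theta\in\Theta_M,$$
*and the exponent is exact:*
$$\limsup_{t\to\infty}\frac{\log r(t)}{\log t}=-m-\frac12 .$$

Update (1) has $m=0$. The lower bound holds for every family of input laws satisfying the assumptions, and the top eigenvector of $\bar G$ already realizes it. If all the $G_i$ are equal, the mean of a filter protocol is exactly the centralized mean. An arbitrarily small mass of private inputs therefore turns a geometric rate into a polynomial one.

### B. A Barrier for Conservative Protocols

Call $\psi:[1,\infty)\to(0,\infty)$ *regular* if it is nondecreasing, it is convex as a function of $\log t$, and $\psi(t)/t$ is nonincreasing. Define
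$$\mathcal I(\psi)\triangleq\int_1^\infty\frac{\psi(t)}{t^{3/2}}\,dt.$$
A protocol *starts locally* if $\hat\theta_1=Wg_0$ for a fixed matrix $W$ whose rows are not all equal.

**Theorem 2.** *Given Assumptions 1–2, let $\psi$ be regular with $\mathcal I(\psi)=\infty$. Suppose that a conservative protocol satisfies $r(t)\le Ce^{-\eta\psi(t)}$ for $t\ge1$. Then, for any sequence of parameters $\theta_M\in\Theta_M$ that are eigenvectors of $\bar G$,*
$$\lim_{M\to\infty}\phi(x)^\top\mathbb E[\hat\theta_{i,t}-\hat\theta_{j,t}]=0\qquad\text{for all }x,i,j,t.$$
*In particular, the protocol does not start locally.*

Thus a single round of disagreement rules out the rate $e^{-\eta\sqrt t}$. This remains true if a fusion center takes over afterwards and redistributes the estimates in any way that respects (3).

### C. Memory Tuning

We now give the consensus term of (1) a memory:
$$\hat\theta_{t+1}=\hat\theta_t-\sum_{\tau=0}^t\kappa_{t-\tau}L\hat\theta_\tau+\alpha g_t.\tag{4}$$
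In each round, an agent still computes one innovation and sends only its current estimate to its neighbors. The update is conservative and starts locally.

**Theorem 3.** *Let $\psi$ be regular with $\mathcal I(\psi)<\infty$. There are real weights $\kappa_t$ and constants $\alpha_0,C,\eta>0$, depending only on $\psi$ and $\gamma$, such that (4) is a filter protocol with $\|K\|_\infty\le C$ and*
$$\big\|\mathbb E[e_t]+(I-\alpha\bar G)^t\theta\big\|\le Ce^{-\eta\psi(t)}\|\theta\|$$
*for all $0<\alpha\le\alpha_0$, all $t\ge1$, all widths, all input laws and all $\theta\in\mathbb R^M$.*

The update therefore follows the centralized mean trajectory for every parameter, including those outside $\Theta_M$. Since $\psi(t)\le\psi(1)t$, Theorems 2 and 3 give the following answer to our question.

**Corollary 4.** *Given Assumptions 1–2, let $\psi$ be regular. There is a conservative protocol that starts locally and satisfies $r(t)\le Ce^{-\eta\psi(t)}$ for some $C,\eta>0$ if and only if $\mathcal I(\psi)<\infty$.*

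For example, $\psi(t)=t^p$ with $0<p\le1$ is attainable exactly when $p<1/2$. The function $\psi(t)=\sqrt t/(2p+\log t)^p$ with $p>0$ is attainable exactly when $p>1$.

### D. Second Moment

By Jensen's inequality, our lower bounds also apply to the root mean square error, even when $\sigma=0$. The next bound shows that the long memory of (4) does not destabilize the response to measurement noise.

**Proposition 5.** *There are absolute constants $C,\eta$ such that every filter protocol with $\alpha(1+\|K\|_\infty)\le\eta$ satisfies*
$$\frac1{nT}\sum_{t<T}\sum_{i=1}^n\mathbb E\big[e_{i,t}^\top\bar Ge_{i,t}\big]\le C\left(\frac{\|\theta\|^2}{\alpha T}+\frac{\alpha\sigma^2}{nc}+\frac{\alpha^2\|K\|_\infty^2\sigma^2}{c}\right).$$

The left side is the average prediction error on the pooled input law. The bound does not involve $M$, and the network affects its noise terms only at order $\alpha^2$.

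## IV. Examples

Taking generating functions in the standard recursions gives the following table, where $\tilde P=(I+P)/2$.

| Protocol | $K(z)$ | $m$ | Decay exponent |
|---|---|---|---|
| Consensus+innovation (1) | $z(I-zP)^{-1}(I-J)$ | 0 | $1/2$ |
| Gradient tracking [5] | $z\zeta(I-zP)^{-2}(I-J)$ | 1 | $3/2$ |
| EXTRA [4] | $z\zeta(I-2z\tilde P+z^2\tilde P)^{-1}(I-J)$ | 1 | $3/2$ |

In each case the poles lie outside the closed unit disc, so Theorem 1 applies. It also applies when every innovation is averaged exactly after finitely many rounds but is shared unevenly in the meantime, since $K$ is then a nonzero polynomial. A protocol that waits for exact agreement before each innovation does converge geometrically. It never evaluates innovations at differing estimates, which is consistent with Theorem 2.

## V. Conclusion

When agents have private regions of the input space, the geometric convergence of distributed estimation does not survive widening the hidden layer, even for the best-observed parameter. The standard protocols decay with half-integer exponents, and an integral test describes exactly what conservative protocols that start locally can achieve.

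Our lower bounds concern the wide limit and exclude bounds valid for all $t$. They do not give the width at which the slowdown first becomes visible. Update (4) stores its whole past, and we have not analyzed its sensitivity to rounding or communication noise. Both questions remain open.

## Appendix

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and define
$$\mathcal G_iu=\int k(\cdot,x)u(x)\,d\mu_i(x).$$
This map is bounded from $L^2(\mu_i)$ to $\mathcal H$. On $\mathcal H$ it satisfies $0\preceq\mathcal G_i\preceq I$ and $\langle u,\mathcal G_iu\rangle=\|u\|_{L^2(\mu_i)}^2$. Define $\mathcal G$ and $\bar{\mathcal G}$ in the same way as $G$ and $\bar G$.

Every $u\in\mathcal H$ has the form $u(x)=\mathbb E_\nu[e^{\mathrm i\nu^\top x}\hat u(\nu)]$, with $\nu\sim\mathcal N(0,I_d)$ and $\mathbb E_\nu|\hat u|^2=\|u\|_{\mathcal H}^2$. Hence $u$ is entire, and Cauchy–Schwarz gives
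$$|u(x)|\le e^{\|\operatorname{Im}x\|^2}\|u\|_{\mathcal H},\qquad x\in\mathbb C^d.\tag{5}$$

### A. Four Lemmas

**Lemma 6.** *(a) Suppose that $u_i\in L^2(\mu_i)$ and $\sum_i\mathcal G_iu_i=0$. Then $u_i=0$ almost everywhere on $U_i$. If also $u_i\in\mathcal H$, then $u_i\equiv0$.*

*(b) Let $U$ be a cube and $\delta>0$. If $\|u_j\|_{\mathcal H}\le C2^j$ and $\|u_j\|_{L^2(U)}\le C2^{-\delta j}$ for $j\ge1$, then $u_j\to0$ pointwise on $\mathbb R^d$.*

*Proof.* (a) The sum is the convolution of a Gaussian with the finite measure $\sum_iu_i\mu_i$. Taking Fourier transforms shows that this measure is zero. Restrict it to $U_i$ and use Assumption 2. The last claim follows from analyticity.

(b) Fix $x$ and a ball containing $x$ and $U$. Let $q$ be the Taylor polynomial of degree $p$ of $u\in\mathcal H$. By (5) and Cauchy's estimates, for every $B>1$ we have $|u-q|\le C_BB^{-p}\|u\|_{\mathcal H}$ on the ball. Expansion in the Legendre polynomials of $U$ gives $|q(x)|\le A^{p+1}\|q\|_{L^2(U)}$, where $A>1$ depends only on $x$ and $U$. Therefore
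$$|u(x)|\le C_B'A^p\big(\|u\|_{L^2(U)}+B^{-p}\|u\|_{\mathcal H}\big).$$
For $u=u_j$, take $p=\lfloor\delta j/(2\log_2A)\rfloor$, and fix $B$ so large that $B^{-p}2^j=O(2^{-\delta j})$. Then $u_j(x)=O(2^{-\delta j/2})$. ∎

**Lemma 7 (wide limit).** *Suppose that $r(t)<\infty$ for all $t$, and let the parameters $\theta_M\in\Theta_M$ be eigenvectors of $\bar G$. Every sequence of widths tending to infinity has a subsequence along which, for all $i$ and $t$,*
$$\phi^\top\theta_M\to f,\qquad\phi^\top\mathbb E[e_{i,t}]\to\mathsf e_{i,t},\qquad\phi^\top G_i\mathbb E[e_{i,t}]\to\mathcal G_i\mathsf e_{i,t}$$
*pointwise. The limits lie in $\mathcal H$ and satisfy $\|\mathsf e_t\|\le r(t)$, $f\ne0$, and $\bar{\mathcal G}f=\lambda f$ for some $\lambda\ge\lambda_0$.*

*Proof.* If $w_M\in\mathbb R^M$ have bounded norms, the functions $\phi^\top w_M$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to some $u$. For finitely many points $x_l$ and scalars $a_l$, Cauchy–Schwarz gives
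$$\Big|\sum_la_lu(x_l)\Big|^2\le\liminf\|w_M\|^2\sum_{l,l'}a_la_{l'}k(x_l,x_{l'}).$$
Thus $u\in\mathcal H$ and $\|u\|_{\mathcal H}\le\liminf\|w_M\|$. The integrand in
$$\phi(x)^\top G_iw_M=\int\phi(x)^\top\phi(x')\,\phi(x')^\top w_M\,d\mu_i^M(x')$$
is bounded and converges locally uniformly. By Assumption 1, the integral tends to $\mathcal G_iu(x)$.

Apply this to $\theta_M$ and to all the mean errors by a diagonal argument, arranging also that the eigenvalues converge. Finally, $\int f^2d\bar\mu=\lim\theta_M^\top\bar G\theta_M\ge\lambda_0$, so $f\ne0$. ∎

The expectations of (2) and (3) are finite linear relations. They therefore hold for $\mathsf e_t$, with $f$ and $\mathcal G$ in place of $\theta$ and $G$.

**Lemma 8 (vanishing moments).** *For a conservative protocol and a limit as in Lemma 7, put $\beta(z)=\sum_t\beta_tz^t$ and*
$$D(z)=\sum_{t\ge0}\mathsf e_tz^t+\frac{f}{\zeta+\lambda z\beta(z)}.$$
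*If $\sum_t(1+t)^p\|\mathsf e_t\|<\infty$ for an integer $p\ge0$, then $D$ and its first $p$ left derivatives vanish at $z=1$.*

*Proof.* Since $\beta(1)\ne0$, the function $D$ is $C^p$ on some interval $[z_0,1]$. By (3), the series $E=\sum_t\mathsf e_tz^t$ satisfies $\zeta\bar E+z\beta J\mathcal GE=-f$. Because $\bar{\mathcal G}f=\lambda f$, it follows that
$$\zeta\bar D+z\beta(z)J\mathcal GD=0.$$
Let $q\le p$, and suppose that the derivatives of order less than $q$ vanish at $1$. Differentiating $q$ times gives $\sum_i\mathcal G_iD_i^{(q)}(1)=0$. Lemma 6(a) then gives $D^{(q)}(1)=0$, and induction completes the proof. ∎

The last lemma concerns the linear system
$$\zeta\bar X+\alpha zJGX=a,\qquad X^\perp+\alpha K(z)GX=b,\tag{6}$$
where $a=\bar a$ and $\bar b=0$. Put
$$R=(\zeta+\alpha z\bar G)^{-1},\qquad\|X\|_*=\|\bar G^{1/2}\bar X\|+\|X^\perp\|.$$

**Lemma 9.** *Suppose that $\alpha\le1/4$, $0<|\zeta|\le3$, $|\arg\zeta|\le2\pi/3$ and $\alpha\|K(z)\|\le1/68$. Then (6) has a unique solution. With an absolute constant $C$,*
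$$\|X\|_*\le C\big(\|\bar G^{1/2}Ra\|+\|b\|\big),\qquad\text{and}\qquad\|X\|\le C|\zeta|^{-1/2}\|b\|\ \text{ if }a=0.$$
*The same holds on $\mathcal H^n$ with $\mathcal G$ in place of $G$.*

*Proof.* For $0\le x\le1/2$ we have $|\zeta+xz|=|(1-x)\zeta+x|\ge(|\zeta|+x)/4$. Hence
$$\|R\|\le\frac4{|\zeta|},\qquad\|\bar G^{1/2}R\|\le\frac2{\sqrt{\alpha|\zeta|}},\qquad\|\bar GR\|\le\frac4\alpha.\tag{7}$$
Let $\Gamma$ be the restriction of $G^{1/2}$ to the range of $J$, so that $\Gamma^*\Gamma=\bar G$. The first equation of (6) reads
$$\bar X-Ra=-\alpha zR\Gamma^*G^{1/2}X^\perp.$$
Using $|z|\le4$, (7) and the polar decomposition of $\Gamma$, we get
$$\|\bar G^{1/2}(\bar X-Ra)\|\le16\sqrt2\,\|X^\perp\|,\qquad\|\bar X-Ra\|\le6|\zeta|^{-1/2}\|X^\perp\|.$$
Thus $G(X-Ra)$ is a linear function of $X^\perp$ of norm at most $34$. The second equation becomes
$$X^\perp+\alpha KG(X-Ra)=b-\alpha KGRa.$$
Its left side is the identity plus a map of norm at most $1/2$, applied to $X^\perp$. It therefore has a unique solution, and $\|X^\perp\|\le2\|b\|+\|\bar G^{1/2}Ra\|$. Both bounds follow. ∎

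For a filter protocol, $\sum_t\mathbb E[e_t]z^t$ solves (6) as a power series with $(a,b)=(-\theta,0)$. Consequently
$$D(z)\triangleq\sum_t\big(\mathbb E[e_t]+(I-\alpha\bar G)^t\theta\big)z^t\tag{8}$$
solves it with $a=0$ and $b=\alpha KGR\theta$. On any region containing $z=0$ where $K$ is analytic and Lemma 9 applies, $D$ continues analytically and satisfies
$$\|D(z)\|\le C\alpha|\zeta|^{-1/2}\|K(z)\|\,\|R\theta\|.\tag{9}$$

### B. Proof of Theorem 1

*Upper bound.* Choose $\varepsilon\in(0,1)$ such that $K$ is analytic and $\alpha\|K(z)\|\le1/68$ on $|z|\le1+\varepsilon$. For $\theta\in\Theta_M$, (7) gives $\|R\theta\|\le4/(\alpha\lambda_0)$. By (9),
$$\|D(z)\|\le C|\zeta|^{m-1/2}\quad\text{on}\quad\{|z|\le1+\varepsilon,\ \zeta\ne0,\ |\arg\zeta|\le2\pi/3\}.$$
As in [17], apply Cauchy's coefficient formula on the boundary of this region with the disc $|\zeta|<\varepsilon/(2t)$ removed. The small arc contributes $O(t^{-m-1/2})$, and the outer arc contributes $O((1+\varepsilon)^{-t})$. On the two segments $|z|\ge1+|\zeta|/2$, so they contribute at most
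$$C\int_0^3\rho^{m-1/2}(1+\rho/2)^{-t}d\rho=O(t^{-m-1/2}).$$
Adding the centralized term, of norm at most $(1-\alpha\lambda_0)^t$, proves the bound.

*Lower bound.* Suppose that $r(t)\le Ct^{-m-1/2-\delta}$ for some $\delta\in(0,1/2)$. Take a wide limit along top eigenvectors. Let $D$ be as in Lemma 8, which is the limiting form of (8).

By that lemma, the derivatives of $D$ of order less than $m$ vanish at $1$. For $1/2\le z<1$ we also have
$$\|D^{(m)}(z)\|\le C\Big(1+\sum_{t\ge1}t^{-1/2-\delta}z^t\Big)\le C\zeta^{\delta-1/2}.$$
Integrating $m$ times shows that $Y(z)\triangleq\zeta^{-m}D(z)$ satisfies $\|Y(z)\|\le C\zeta^{\delta-1/2}$. Moreover, $Y$ solves (6) on $\mathcal H^n$ with $a=0$ and
$$b(z)=\frac{\alpha\,\zeta^{-m}K(z)\,\mathcal Gf}{\zeta+\alpha\lambda z}.$$
This function is analytic at $1$, and $b(1)=\lambda^{-1}K^\circ\mathcal Gf$, where $K^\circ=\lim_{z\to1}\zeta^{-m}K(z)\ne0$.

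Put $Y^j=Y(1-2^{-j})$ for $j\ge1$. The coefficients of (6) and the function $b$ are Lipschitz on $[1/2,1]$. Hence $Y^{j+1}-Y^j$ solves (6) at $z=1-2^{-j}$ with right sides of norm at most
$$C2^{-j}(1+\|Y^{j+1}\|)\le C2^{-j(1/2+\delta)}.$$
Lemma 9 and (7) give $\|Y^{j+1}-Y^j\|_*\le C2^{-\delta j}$. Up to a constant, $\|\cdot\|_*$ dominates the $L^2(\bar\mu)$ norm of each block. So $Y_i^j$ converges in $L^2(\bar\mu)$ to some $u_i$, with error $O(2^{-\delta j})$.

Since $2^{-j}\|Y^j\|\to0$, the first equation of (6) gives $\sum_i\mathcal G_iu_i=0$. By Lemma 6(a), $u_i$ vanishes on $U_i$, so $\|Y_i^j\|_{L^2(U_i)}\le C2^{-\delta j}$. By Lemma 6(b), $Y_i^j\to0$ pointwise on all of $\mathbb R^d$. In particular $u_i=0$ in $L^2(\bar\mu)$, and $\mathcal GY^j\to0$.

Taking pointwise limits in the second equation of (6) now gives $b(1)=0$. This means that $\sum_lK^\circ_{il}\mathcal G_lf=0$ for every $i$. Since $f\ne0$, Lemma 6(a) forces $K^\circ=0$, a contradiction. ∎

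### C. Proof of Theorem 2

We use the Denjoy–Carleman theorem in the following form [18, Theorem 19.11]. Let $(A_p)_{p\ge0}$ be positive and log-convex with $A_0=1$, and put $q(y)=\sup_py^p/A_p$. Suppose that $\int_1^\infty y^{-2}\log q(y)\,dy=\infty$. If $\chi\in C^\infty(\mathbb R)$ satisfies $\sup|\chi^{(p)}|\le CA_p$ and $\chi^{(p)}(0)=0$ for all $p$, then $\chi\equiv0$.

By convexity, $\psi(t)/\log t$ has a limit in $[0,\infty]$. The limit is infinite because $\mathcal I(\psi)=\infty$. Thus $e^{-\eta\psi(t)/2}$ decays faster than every power of $t$.

Take any wide limit. Fix $x,i,j$ and put $d_t=\mathsf e_{i,t}(x)-\mathsf e_{j,t}(x)$, so that $d_0=0$ and $|d_t|\le Ce^{-\eta\psi(t)}$. Lemma 8 applies for every $p$, and the term involving $f$ cancels in $D_i-D_j$. Therefore
$$\sum_{t\ge1}t^pd_t=0\qquad\text{for all integers }p\ge0.$$
It follows that all derivatives of
$$\chi(s)=\sum_{t\ge1}d_t\cos(s\sqrt t)$$
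vanish at $s=0$.

For $v\ge0$, let $\Psi(v)=\frac\eta2(\psi(e^{2v})-\psi(1))$, and set $A_p=\sup_{v\ge0}e^{pv-\Psi(v)}$. This sequence is finite and log-convex, with $A_0=1$. Also,
$$|\chi^{(p)}(s)|\le\sum_tt^{p/2}|d_t|\le CA_p\sum_te^{-\eta\psi(t)/2}\le CA_p.$$
Given $v>0$, let $\ell\ge0$ be a subgradient of the convex function $\Psi$ at $v$, and take $p=\lfloor\ell\rfloor$. Then $\log A_p\le\ell v-\Psi(v)$, so $\log q(e^v)\ge\Psi(v)-v$. The substitution $t=y^2$ gives
$$\int_1^\infty y^{-2}\log q(y)\,dy\ge\frac\eta4\,\mathcal I(\psi)-C=\infty.$$

Hence $\chi\equiv0$. Since $\chi$ is the Fourier transform of the finite measure with mass $d_t/2$ at $\pm\sqrt t$, every $d_t$ is zero. This holds for every subsequential limit, which proves the first claim.

If the protocol starts locally, then
$$0=\mathsf e_{i,1}-\mathsf e_{j,1}=\sum_l(W_{il}-W_{jl})\mathcal G_lf$$
for all $i,j$. By Lemma 6(a), all rows of $W$ are equal, a contradiction. ∎

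### D. Proof of Theorem 3

We construct a filter $K$ that is extremely small near $z=1$, on a region extending slightly beyond the unit disc. In Steps 1 and 2, the symbols $\asymp$ and $\gtrsim$ hide absolute constants.

*Step 1: the region.* Monotonicity gives $\sum_{l\ge0}2^{-l}\psi(4^l)\le\mathcal I(\psi)<\infty$. For $j\ge0$, define
$$\epsilon_j=\sum_{l\ge0}(4/5)^{|j-l|}2^{-l}\psi(4^l),\qquad s_j=\sum_{l\ge j}\epsilon_l,\qquad\rho_j=2^{-j}s_j.$$
Rescaling $\psi$ changes only $\eta$, so we may assume $s_0=3$. Then
$$2^j\epsilon_j\ge\psi(4^j),\qquad\frac45\le\frac{\epsilon_{j+1}}{\epsilon_j}\le\frac54,\qquad\frac25\le\frac{\rho_{j+1}}{\rho_j}\le\frac12.\tag{10}$$
Let $\delta_j=\delta\epsilon_j/s_j$, where $\delta\le\pi/6$ is a small absolute constant fixed in Step 2. Put
$$S_j=\{z:\ \rho_{j+1}\le|\zeta|\le\rho_j,\ |\arg\zeta|\le\pi/2+\delta_j\},\qquad\Omega=\bigcup_jS_j.$$
The set $\Omega$ contains the closed unit disc except for $z=1$, and its boundary is a rectifiable Jordan curve.

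Consecutive $\delta_j$ are comparable. So at a boundary point of $\Omega$ lying in $S_j$, either $|\zeta|=3$ or $-\operatorname{Re}\zeta\gtrsim\rho_j\delta_j$. In both cases,
$$\log|z|\gtrsim2^{-j}\epsilon_j\qquad\text{on }\partial\Omega\cap S_j.\tag{11}$$

*Step 2: a function with large real part.* For $\zeta\notin(-\infty,0]$, define the analytic function
$$F(\zeta)=\sum_{l\ge0}\epsilon_l(\zeta+\rho_l)^{-1/2}.$$
We claim that
$$\operatorname{Re}\big(F(\zeta)^2\big)\gtrsim2^j\epsilon_j\qquad\text{on }S_j.\tag{12}$$

By symmetry, assume $\operatorname{Im}\zeta\ge0$. On $S_j$ we have $|\zeta+\rho_l|\asymp\rho_j+\rho_l$. The moduli of the terms with $l\ge j$ have a sum comparable to $s_j\rho_j^{-1/2}$. By (10), those with $l<j$ sum to at most
$$C\epsilon_j\rho_j^{-1/2}\sum_{p\ge1}\Big(\frac5{4\sqrt2}\Big)^p\le C\epsilon_j\rho_j^{-1/2}.$$
The sum $\Sigma$ of all the moduli therefore satisfies $\Sigma\asymp s_j\rho_j^{-1/2}$.

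Write $e^{\mathrm i\pi/4}F=F_1+\mathrm iF_2$ with $F_1,F_2$ real. Each rotated term has argument in $[-\delta_j/2,\pi/4]$, so $F_1\ge\Sigma/\sqrt2$. Since $|\zeta|\le\rho_j$, we have $\arg(\zeta+\rho_j)\le\frac12\arg\zeta\le\pi/3$. The rotated term with $l=j$ thus has argument at least $\pi/12$. Consequently
$$F_2\ge\sin(\pi/12)\,\epsilon_j(2\rho_j)^{-1/2}-\delta_j\Sigma/2\gtrsim\epsilon_j\rho_j^{-1/2},$$
provided that $\delta$ is small enough. Now $\operatorname{Re}(F^2)=2F_1F_2\gtrsim s_j\epsilon_j/\rho_j=2^j\epsilon_j$, which is (12).

*Step 3: the weights.* Let $w_0>0$ satisfy $\cosh w_0=1+\gamma$, and define
$$w(z)=w_0\frac{F(\zeta)^2}{F(1)^2},\qquad h(z)=\frac{\cosh w(z)-1-\gamma}{\gamma},\qquad\sum_{t\ge0}\kappa_tz^t=\frac{\zeta h(z)}z.$$
Since $h(0)=0$, the last function is analytic in the unit disc, and its coefficients are real. Taking generating functions in (4) shows that it is a filter protocol with
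$$K(z)=\frac z\zeta\,(I+h(z)L)^{-1}(I-J).$$

For an eigenvalue $\ell\in[\gamma,1]$ of $L$, write $1+\gamma-\gamma/\ell=\cos\vartheta$ with $\vartheta$ real. Then
$$|1+\ell h|=\frac\ell\gamma|\cosh w-\cos\vartheta|=\frac{2\ell}\gamma\Big|\sinh\frac{w+\mathrm i\vartheta}2\,\sinh\frac{w-\mathrm i\vartheta}2\Big|\ge2\sinh^2\frac{\operatorname{Re}w}2.$$
By (10) and (12), on $S_j$ we have
$$\operatorname{Re}w\ge\eta2^j\epsilon_j\ge\eta\epsilon_0(8/5)^j,\qquad|\zeta|\ge3(2/5)^{j+1}.$$
Thus $K$ is analytic on $\Omega$, with $\|K(z)\|\le C|\zeta|^{-1}e^{-\operatorname{Re}w}$. Moreover, $|\zeta|^{-5/2}e^{-\operatorname{Re}w/2}$ is bounded on $\Omega$. In particular $K$ is bounded there, and we choose $\alpha_0\le1/4$ with $\alpha_0\sup_\Omega\|K\|\le1/70$.

*Step 4: the coefficients.* By (7) and (9), on $\Omega$,
$$\|D(z)\|\le C|\zeta|^{-5/2}e^{-\operatorname{Re}w}\|\theta\|\le Ce^{-\operatorname{Re}w/2}\|\theta\|.$$
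So $D$ extends continuously to $z=1$, and Cauchy's formula applies on $\partial\Omega$. On $\partial\Omega\cap S_j$, estimates (10)–(12) give
$$\tfrac12\operatorname{Re}w+t\log|z|\ge\eta\,2^j\epsilon_j(1+t4^{-j})\ge\eta\,\psi(4^j)(1+t4^{-j})\ge\eta\,\psi(t).$$
The last inequality uses monotonicity of $\psi$ when $t\le4^j$, and monotonicity of $\psi(t)/t$ otherwise. Since $\partial\Omega$ has finite length and $|z|\ge1$ on it, the $t$-th coefficient of $D$ has norm at most $Ce^{-\eta\psi(t)}\|\theta\|$. By (8), this is the claim. ∎

### E. Proof of Proposition 5

The vectors $\xi_t=g_t+Ge_t$ are martingale differences with conditionally independent blocks. Since $\|\phi\|^2\le2$ and $\|G^{1/2}X\|\le\sqrt2\|X\|_*$,
$$\mathbb E\|\xi_t\|^2\le\frac2c\big(\sigma^2+2\,\mathbb E\|e_t\|_*^2\big),\qquad\mathbb E\|\bar\xi_t\|^2=\frac1n\mathbb E\|\xi_t\|^2.$$

By linearity, $e_t=\mathbb E[e_t]+\sum_{\tau<t}\Lambda_{t-\tau}\xi_\tau$ for deterministic operators $\Lambda_t$. The series $\sum_t\Lambda_t\xi\,z^t$ solves (6) with $a=\alpha z\bar\xi$ and $b=\alpha K\xi$. For every vector $u$,
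$$\sum_{t\ge0}\|\bar G^{1/2}(I-\alpha\bar G)^tu\|^2\le\|u\|^2/\alpha.$$
Lemma 9 and Parseval's identity on circles of radius tending to one therefore give
$$\sum_t\|\mathbb E[e_t]\|_*^2\le\frac{C\|\theta\|^2}\alpha,\qquad\sum_t\|\Lambda_t\xi\|_*^2\le C\big(\alpha\|\bar\xi\|^2+\alpha^2\|K\|_\infty^2\|\xi\|^2\big).$$
Here and below we use that $\|X\|_*^2$ is within a factor of two of the quadratic form $\|\bar G^{1/2}\bar X\|^2+\|X^\perp\|^2$.

Let $V_T=\sum_{t<T}\mathbb E\|e_t\|_*^2$, which is finite. Orthogonality of martingale differences yields
$$V_T\le\frac{C\|\theta\|^2}\alpha+\frac Cc\Big(\frac\alpha n+\alpha^2\|K\|_\infty^2\Big)(T\sigma^2+V_T).$$
For small $\eta$, the term $V_T$ on the right can be absorbed into the left side. Since $\frac1n\sum_ie_{i,t}^\top\bar Ge_{i,t}\le2\|e_t\|_*^2$, the proposition follows. ∎
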